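# A Polynomial-Time Approximation Scheme for Weighted $L_{1-q}$ Minimization, with an Asymptotically Optimal Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of $\|y\|_1-\alpha\|y\|_q$ subject to $\mathbf Ay=z$, where $\mathbf A$ is an arbitrary rational $N\times M$ matrix and $q>1$, $0<\alpha\le1$ are fixed rational numbers. This includes the NP-hard $L_{1-2}$ model. We give explicit numbers $\rho_k\downarrow1$ such that $O(M^k)$ linear programs find a solution within the factor $\rho_k$ of the global minimum. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $M$ in this scheme is asymptotically optimal, including its leading constant. For $L_{1-2}$, the optimal exponent for the factor $1+\varepsilon$ is $1/(16\varepsilon^2)+O(1/\varepsilon)$. With the additional constraint $y\ge0$, the optimal exponent under SETH is determined at every factor $\rho>1$: it is $k+1$ for the least $k$ with $\rho_k\le\rho$.

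2020 *Mathematics Subject Classification.* 90C26, 68W25, 68Q17, 94A12.

*Keywords.* Compressed sensing, non-convex minimization, difference of norms, approximation scheme, fine-grained complexity.

## 1. Introduction

Compressed sensing goes back to Donoho [7] and to Candès, Romberg and Tao [4]. Its task is to find a sparse vector $y\in\mathbb R^M$ from measurements $z=\mathbf Ay+\xi$, where $\mathbf A\in\mathbb R^{N\times M}$, $N\ll M$, and $\xi$ is noise. In the noiseless case the standard convex method is

$$\min_y\|y\|_1\quad s.t.\quad \mathbf Ay=z. \tag{1}$$

Several non-convex penalties have been used in its place. Gribonval and Nielsen [10] studied $L_p$ with $p<1$. The difference $L_{1-2}$ was introduced for nonnegative problems by Esser et al. [9] and developed for compressed sensing by Yin et al. [21]. Other pairs of exponents were considered by Wang and Zhang [19] and by Zhao et al. [22]. Nigam and Yadav [15] studied recovery under the restricted isometry property (RIP) for the weighted $L_{p-q}$ model

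$$\min_y\|y\|_p-\alpha\|y\|_q\quad s.t.\quad \mathbf Ay=z. \tag{2}$$

The recovery theorems of [15, 21] concern a *global* minimizer, which may be hard to compute. Ouyang and Yates [16] proved that exact $L_{1-2}$ minimization is NP-hard. For separable concave penalties, Chen et al. [5] proved that the regularized problem is hard even to approximate. Convergence results are available for the difference of convex functions algorithm (DCA) [21] and for thresholding methods [12, 20]. However, the guarantees known to us either concern stationary points and local minimizers, or require a hypothesis such as the RIP. The RIP fails for the highly coherent matrices on which $L_{1-2}$ is reported to be most useful. We know of no earlier polynomial-time method that comes within any constant factor of the $L_{1-2}$ minimum for every matrix.

In this paper we determine, for $p=1$, how closely the global minimum of (2) can be approached and at what cost. Let $q'=q/(q-1)$, and put

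$$\rho_k=\max_{L\in\mathbb N,\ L>k}\frac{L-\alpha k^{1/q}}{L-\alpha L^{1/q}},\qquad k(\rho)=\min\{k\ge0:\rho_k\le\rho\}. \tag{3}$$

Here $\rho_0=1/(1-\alpha)$, which is infinite if $\alpha=1$. For fixed rational $q,\alpha$ and fixed $\rho>1$ we prove the following.

1. The least number of convex functions whose minimum approximates the penalty within the factor $\rho$ is $\Theta(M^{k(\rho)})$. This gives a polynomial-time approximation scheme with no assumption on $\mathbf A$ (Theorems 4.1 and 4.2).
2. Under SETH, the optimal exponent of $M$ in the running time for the factor $1+\varepsilon$ is
$$\frac{1+O(\varepsilon)}{q^{q'}(q')^{q}}\Big(\frac\alpha\varepsilon\Big)^{q'}.$$
The lower bound applies to all deterministic algorithms (Theorem 4.4).
3. Under SETH, with the constraint $y\ge0$ added, the optimal exponent for the factor $\rho$ is exactly $k(\rho)+1$ (Theorem 4.4).

Several ingredients have precedents. Our convex subproblems are those of the DCA [21]. Enumeration of sparse vectors underlies the additive approximation schemes of Bomze and de Klerk [3] and Barman [2] for quadratic and bilinear problems. Lower bounds obtained by splitting the variables of a formula into blocks appear in Pătraşcu and Williams [17]. Codes and fingerprints were used to create approximation gaps in such reductions in [1, 14], and signed combinations of local assignments were used in [6]. Our counting argument is of the sunflower type [8].

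Section 2 fixes the notation. Section 3 formulates the model and proves three lemmas. Section 4 contains the approximation scheme and the lower bounds. Section 5 gives consequences for $L_{1-2}$ and for exact recovery, and Section 6 concludes.

## 2. Notations and Preliminaries

Throughout, $q>1$ and $0<\alpha\le1$ are fixed. In statements about running time they are rational. Implied constants may depend on them and on other parameters declared fixed.

We write $\mathbf e_j$ for the standard basis vectors and $\mathbf 1_j=\mathbf e_1+\dots+\mathbf e_j$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $y_S$ is the restriction of $y$ to $S$. For $y\neq0$, the gradient $J(y)$ of the $L_q$ norm has entries

$$J(y)_i=\operatorname{sgn}(y_i)\,|y_i|^{q-1}/\|y\|_q^{q-1}.$$

It satisfies $\|J(y)\|_{q'}=1$ and $\langle J(y),y\rangle=\|y\|_q$.

An instance is a rational pair $(\mathbf A,z)$ whose entries have at most $B$ bits, where $B\ge\log_2(4M)$. Algorithms are deterministic and run on a random access machine.

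**Definition 2.1.** A *$\rho$-approximation algorithm* returns, on every feasible instance, a feasible point whose objective value is at most $\rho$ times the infimum. The *optimal exponent* at $\rho$ is the infimum of the numbers $e$ for which such an algorithm runs in time $M^e(NB)^{O(1)}$.

**Definition 2.2 ([13]).** Let $s_d$ be the infimum of the numbers $c$ such that satisfiability of $d$-CNF formulas in $n$ variables can be decided in time $O(2^{cn})$. The *Exponential Time Hypothesis* (ETH) states that $s_3>0$. SETH states that $\sup_d s_d=1$.

**Fact 2.3.** A feasible linear program with $N$ equations, $O(M)$ nonnegative variables, nonnegative costs and $B$-bit data has a basic optimal solution that can be found in time $M(NB)^{O(1)}$. Infeasibility is detected within the same time.

This is the ellipsoid method applied to the dual program, which has $N$ variables and whose constraints can be checked one by one [11, Theorem 6.4.9 and Lemma 6.5.15].

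## 3. Formulation of the Minimization Model

Put $g(y)=\|y\|_1-\alpha\|y\|_q$. We consider

$$\min_y g(y)\quad s.t.\quad\mathbf Ay=z \tag{4}$$

and its nonnegative version

$$\min_y g(y)\quad s.t.\quad\mathbf Ay=z,\ \ y\ge0. \tag{5}$$

Their optimal exponents are denoted by $E(\rho)$ and $E_+(\rho)$. Both are at least $1$, since an algorithm may have to locate the only nonzero entry of a $1\times M$ matrix.

The function $g$ is nonnegative and positively homogeneous. By the triangle inequality it is superadditive on nonnegative vectors:

$$g(y+y')\ge g(y)+g(y')\qquad(y,y'\ge0). \tag{6}$$

For $\|u\|_{q'}\le1$, define the convex function

$$g_u(y)=\|y\|_1-\alpha\langle u,y\rangle .$$

Hölder's inequality gives $g_u\ge g$.

We first determine the size of the thresholds (3). Let

$$\theta_k=\max_{L\in\mathbb N,\ L>k}\frac{L^{1/q}-k^{1/q}}{L},\qquad \ell(\varepsilon)=\max\{k:\alpha\theta_k\ge\varepsilon\},\qquad c_q=\frac1{q^{q'}(q')^{q}}.$$

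**Lemma 3.1.** *The sequence $\rho_k$ decreases strictly to $1$. As $\varepsilon\to0$, both $k(1+\varepsilon)$ and $\ell(\varepsilon)$ equal $c_q(\alpha/\varepsilon)^{q'}(1+O(\varepsilon))$.*

*Proof.* The quotient in (3) exceeds $1$ and tends to $1$ as $L\to\infty$, so the maximum is attained. For fixed $L$ the quotient decreases strictly in $k$. Hence so does $\rho_k$, and the same reasoning applies to $\theta_k$. Since

$$\rho_k-1=\alpha\max_{L>k}\frac{L^{1/q}-k^{1/q}}{L(1-\alpha L^{-1/q'})},$$

we have $\alpha\theta_k\le\rho_k-1\le\alpha\theta_k/(1-k^{-1/q'})$ for $k\ge2$.

Next, $\theta_k=k^{-1/q'}\max_{L>k}\varphi(k/L)$, where $\varphi(t)=t^{1/q'}-t$. The maximum of $\varphi$ on $(0,1)$ is attained at $t=(q')^{-q}$ and equals $c_q^{1/q'}$. Consecutive points $k/L$ are at most $1/k$ apart. Thus both $\rho_k-1$ and $\alpha\theta_k$ equal

$$\alpha(c_q/k)^{1/q'}\big(1+O(k^{-1/q'})\big).$$

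Solving for $k$ proves the lemma. □

The next lemma bounds the loss incurred when the $L_q$ term is evaluated on the $k$ largest entries only. For $h_1\ge\dots\ge h_k\ge0$, put

$$\Delta(h)=g(h)-g(h_k\mathbf 1_k).$$

This is nonnegative by (6).

**Lemma 3.2.** *Let $y_1\ge\dots\ge y_M\ge0$, $1\le k\le M$ and $h=(y_1,\dots,y_k)$. Then*

$$\|y\|_1-\alpha\|h\|_q\le\rho_k\,g(y)-(\rho_k-1)\Delta(h). \tag{7}$$

*Proof.* Obtain $\bar y$ from $y$ by replacing the first $k$ entries by $y_k$, and let $\bar h=y_k\mathbf 1_k$. For $T\ge0$, the function $t\mapsto(t^q+T)^{1/q}-t$ is nonincreasing on $[0,\infty)$. Therefore

$$\|y\|_q-\|h\|_q\le\|\bar y\|_q-\|\bar h\|_q. \tag{8}$$

Since $\|y\|_1-\|\bar y\|_1=\|h\|_1-\|\bar h\|_1$, inequality (8) also gives

$$g(\bar y)\le g(y)-\Delta(h). \tag{9}$$

Write $\bar y=\sum_{L=k}^Md_L\mathbf 1_L$, where $d_L=y_L-y_{L+1}\ge0$ and $y_{M+1}=0$. Then $\sum_Ld_L=y_k$. The triangle inequality, (3) and (6) give

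$$\begin{aligned}\alpha\big(\|\bar y\|_q-\|\bar h\|_q\big)&\le\alpha\sum_Ld_L\big(L^{1/q}-k^{1/q}\big)\\&\le(\rho_k-1)\sum_Ld_L\,g(\mathbf 1_L)\le(\rho_k-1)g(\bar y).\end{aligned} \tag{10}$$

The left side of (7) equals $g(y)+\alpha(\|y\|_q-\|h\|_q)$. Now apply (8), (10) and (9), in this order. □

The last term of (7) absorbs the error of discretizing $h$. This allows a finite family to attain the factor $\rho_k$ itself.

**Lemma 3.3.** *Let $k\ge1$ and $\mathcal H=\{h\in\mathbb R^k:1=h_1\ge\dots\ge h_k\ge0\}$. There is a finite set $\mathcal H_0\subseteq\mathcal H\cap\mathbb Q^k$ containing $\mathbf 1_1$ such that, for every $h\in\mathcal H$, some $h'\in\mathcal H_0$ satisfies*

$$\alpha\big(\|h\|_q-\langle J(h'),h\rangle\big)\le(\rho_k-1)\Delta(h). \tag{11}$$

*Proof.* For $k=1$ take $\mathcal H_0=\mathcal H$. Let $k\ge2$, and put

$$c=\min\{g(\mathbf 1_2),\ g(\mathbf 1_1+\mathbf 1_k)-g(\mathbf 1_k)\}.$$

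Strict convexity of the $L_q$ norm gives $c>0$. With $t=\min\{1-h_2,h_k\}$ we have

$$h=t(\mathbf 1_1+\mathbf 1_k)+(h_k-t)\mathbf 1_k+(1-h_2-t)\mathbf 1_1+\sum_{j=2}^{k-1}(h_j-h_{j+1})\mathbf 1_j .$$

All coefficients are nonnegative, and $g(\mathbf 1_j)\ge g(\mathbf 1_2)$ for $j\ge2$. Hence (6) yields

$$\Delta(h)\ge c\,(t+h_2-h_k)=c\min\{\|h-\mathbf 1_k\|_\infty,\ \|h-\mathbf 1_1\|_\infty\}. \tag{12}$$

The map $J$ is uniformly continuous on $\mathcal H$. Choose a positive integer $R$ such that $\alpha\|J(h)-J(h')\|_1\le c(\rho_k-1)$ whenever $h,h'\in\mathcal H$ and $\|h-h'\|_\infty\le1/R$. Let $\mathcal H_0=\mathcal H\cap R^{-1}\mathbb Z^k$.

Let $h'$ be a point of $\mathcal H_0$ nearest to $h$ in the maximum norm. Then $\|h-h'\|_\infty\le1/R$. Since $\mathbf 1_1,\mathbf 1_k\in\mathcal H_0$, inequality (12) gives $c\|h-h'\|_\infty\le\Delta(h)$. Finally, $\langle J(h)-J(h'),h'\rangle\le0$, so

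$$\alpha\big(\|h\|_q-\langle J(h'),h\rangle\big)\le\alpha\langle J(h)-J(h'),h-h'\rangle\le c(\rho_k-1)\|h-h'\|_\infty .$$

This proves (11). □

## 4. Approximation Results

We assume $M\ge k$; otherwise zero coordinates can be appended. For $k\ge1$, let $\mathcal U_k\subset\mathbb R^M$ consist of the vectors obtained by placing the entries of some $J(h')$, $h'\in\mathcal H_0$, in $k$ distinct positions with arbitrary signs, with zeros elsewhere. Let $\mathcal U_0=\{0\}$.

For fixed $k$ we have $|\mathcal U_k|=O(M^k)$, and $\mathcal U_k$ does not depend on $\mathbf A$ or $z$. Put

$$G_k(y)=\min_{u\in\mathcal U_k}g_u(y).$$

**Theorem 4.1.** *(i) If $\rho_k<\infty$, then $g\le G_k\le\rho_k\,g$ on $\mathbb R^M$.*

*(ii) Fix $\rho>1$. The least number $T$ of convex functions $F_1,\dots,F_T:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ satisfying $g\le\min_tF_t\le\rho\,g$ is $\Theta(M^{k(\rho)})$ as $M\to\infty$.*

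*Proof.* (i) The lower bound holds because $g_u\ge g$. For $k=0$, the upper bound follows from $g(y)\ge(1-\alpha)\|y\|_1$.

Let $k\ge1$ and $y\ne0$. Both $g$ and $G_k$ are positively homogeneous and invariant under permutations and sign changes. We may therefore assume $1=y_1\ge\dots\ge y_M\ge0$. Adding (7) and (11) gives $g_u(y)\le\rho_kg(y)$ for $u=(J(h'),0,\dots,0)$.

(ii) Let $k=k(\rho)$. Part (i) gives $T=O(M^k)$, and the lower bound is trivial for $k=0$. For $k\ge1$ we have $\rho<\rho_{k-1}$, so some integer $L\ge k$ satisfies

$$L-\alpha(k-1)^{1/q}>\rho\,(L-\alpha L^{1/q}). \tag{13}$$

Choose an integer $P$ so large that (13) remains true with $k-1+LP^{1-q}$ in place of $k-1$.

Let $\mathcal F_t$ be the family of $L$-element sets $S$ with $F_t(\mathbf 1_S)\le\rho(L-\alpha L^{1/q})$. Every $L$-element set belongs to some $\mathcal F_t$.

Suppose that $P$ members of $\mathcal F_t$ contain a set $K$ with $|K|\le k-1$ and are pairwise disjoint outside $K$. The average $y$ of their indicator vectors has $\|y\|_1=L$ and $\|y\|_q^q\le k-1+LP^{1-q}$. Convexity gives

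$$g(y)\le F_t(y)\le\rho(L-\alpha L^{1/q}),$$

contrary to the choice of $P$.

Thus, for each $K$ with $|K|\le k-1$, a maximal collection of this kind has fewer than $P$ members. Its union outside $K$ has at most $PL$ points and meets every member of $\mathcal F_t$ that contains $K$. Start from $K=\varnothing$ and branch $k$ times over these points. This shows that every member of $\mathcal F_t$ contains one of at most $(PL)^k$ fixed $k$-element sets. Hence $|\mathcal F_t|\le(PL)^kM^{L-k}$, and

$$T\ge\binom ML\Big/\big((PL)^kM^{L-k}\big)=\Omega(M^k).\qquad\square$$

We now obtain the approximation scheme.

**Theorem 4.2.** *Fix $k$ with $\rho_k<\infty$.*

*(i) Let $\mathcal C\subseteq\mathbb R^M$ be nonempty and convex, and let $\phi:\mathcal C\to[0,\infty)$ be convex. For each $u\in\mathcal U_k$, let $y^u\in\mathcal C$ minimize the convex function $\phi+g_u$ up to an additive error $\zeta\ge0$. Then*

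$$\min_{u\in\mathcal U_k}(\phi+g)(y^u)\le\rho_k\inf_{\mathcal C}(\phi+g)+\zeta .$$

*(ii) An exact minimizer of $G_k$ on the feasible set of (4), or of (5), can be computed in time $M^{k+1}(NB)^{O(1)}$. It is a $\rho_k$-approximation. In particular, both problems have a polynomial-time approximation scheme, and $E(\rho),E_+(\rho)\le k(\rho)+1$ for all $\rho>1$.*

Part (i) covers the noise constraint $\|\mathbf Ay-z\|_2\le\eta$ and the penalized least squares form of the model.

*Proof.* (i) Given $y\in\mathcal C$, choose $u$ with $g_u(y)\le\rho_kg(y)$. Then

$$(\phi+g)(y^u)\le(\phi+g_u)(y^u)\le(\phi+g_u)(y)+\zeta\le\rho_k(\phi+g)(y)+\zeta .$$

(ii) Write $y=y^+-y^-$ with $y^\pm\ge0$, omitting $y^-$ in (5). Minimizing $g_u$ is a linear program with $N$ equations and the nonnegative costs $1\mp\alpha u_j$. Its minimum is attained at a basic solution.

The costs belong to a finite set of real algebraic numbers that does not depend on the instance. By Cramer's rule, a basic solution has at most $N$ nonzero entries, each of $(NB)^{O(1)}$ bits. By Liouville's inequality, two values $g_u(y)$ and $g_{u'}(y')$ at basic solutions are therefore equal or differ by at least $2^{-(NB)^{O(1)}}$.

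Round the costs upwards to $(NB)^{O(1)}$ bits, so that each of these values changes by less than a third of that separation. Solve the $O(M^k)$ rounded programs by Fact 2.3, and keep the pair $(u,y)$ of least rounded value. This pair also has the least true value, so $y$ minimizes $G_k$. Theorem 4.1(i) and Lemma 3.1 complete the proof. □

Theorem 4.1(ii) limits only methods that cover the penalty by a fixed family of convex functions. To limit all algorithms, we encode a formula in a linear system. A satisfying assignment will give a solution with $L$ entries equal to $1$. If the formula is unsatisfiable, the large entries of a nonnegative solution will have total mass at most about $k-1$.

**Lemma 4.3.** *Fix integers $d\ge3$ and $L\ge k\ge1$, and a rational number $w>0$. Consider either of the following cases:*

*(a) problem (5), with $\iota=1$;*

*(b) problem (4), with $\iota=0$ and $w>\alpha(k-1)^{1/q}$.*

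*From a $d$-CNF formula $\Phi$ in $n$ variables one can construct, in time $M2^{o(n)}$, an instance with $M=2^{n/(k+\iota)+o(n)}$, $N=2^{o(n)}$ and $B=O(n)$ that has the following properties. If $\Phi$ is satisfiable, some feasible $y$ satisfies*

$$g(y)\le L+w-\alpha L^{1/q}+o(1). \tag{14}$$

*If $\Phi$ is unsatisfiable, every feasible $y$ satisfies*

$$g(y)\ge L+w-\alpha(k-1)^{1/q}-o(1). \tag{15}$$

*The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $\Phi$ and $y$.*

*Proof.* We may assume that $n$ is large and that $\Phi$ has $m=O(n^d)$ clauses.

**Encoding of assignments.** Let $r$ be the least integer with $(k+\iota)r^3\ge n$, and let $\mathbb F$ be the field with $2^r$ elements. After adding unused variables, write an assignment as a pair

$$(x,v),\qquad x\in\mathbb F^{r^2\times k},\quad v\in\{0,1\}^{\iota r^3}.$$

Divide the rows of $x$ into $r$ blocks $x^{(1)},\dots,x^{(r)}\in\mathbb F^{r\times k}$. A partial assignment *satisfies* a clause if it makes one of its literals true. In case (b), $v$ is the empty string and satisfies no clause.

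Choose Vandermonde column vectors $\gamma_1,\dots,\gamma_L\in\mathbb F^k$, any $k$ of which form a basis. Let $\Sigma=\mathbb F^r$. For $t\in\mathbb F$ and $\sigma\in\Sigma$ define the row vectors

$$\psi(t)=(t,t^2,\dots,t^r),\qquad H_\sigma=(\psi(\sigma_1),\dots,\psi(\sigma_r)).$$

Thus $H_\sigma x=\sum_j\psi(\sigma_j)x^{(j)}\in\mathbb F^{1\times k}$ is a short fingerprint of $x$. We write $\sigma_{-j}$ for $\sigma$ with its $j$th entry removed, and $\mathbb E$ for the average over $\sigma\in\Sigma$.

A nonconstant polynomial of degree at most $r$ has at most $r$ roots. Hence, for every nonzero matrix $X$ with $r$ rows and every row vector $f$,

$$\#\{t\in\mathbb F:\psi(t)X=f\}\le r. \tag{16}$$

In particular, for distinct $b,b'\in\mathbb F^{r^2}$, the equality $H_\sigma b=H_\sigma b'$ holds for at most a fraction $r2^{-r}$ of all $\sigma$.

**The linear system.** There are three families of real unknowns:

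- $a_i(b)$, for $1\le i\le L$ and $b\in\mathbb F^{r^2}$;
- $\nu_\sigma(f,v)$, for $\sigma\in\Sigma$, $f\in\mathbb F^{1\times k}$ and $v\in\{0,1\}^{\iota r^3}$;
- $\lambda_{C,j,\tau}(f,X)$, for a clause $C$, $1\le j\le r$, $\tau\in\mathbb F^{r-1}$, $f\in\mathbb F^{1\times k}$, and a value $X\in\mathbb F^{r\times k}$ of block $j$ that satisfies $C$.

Abbreviate $\mu_\sigma(f)=\sum_v\nu_\sigma(f,v)$. For all $i,\sigma,C,f$ and all $t\in\mathbb F$, impose the real linear equations

$$\sum_ba_i(b)=1, \tag{17}$$

$$\sum_{b:\,H_\sigma b=t}a_i(b)=\sum_{f':\,f'\gamma_i=t}\mu_\sigma(f'), \tag{18}$$

$$\sum_{v\text{ not satisfying }C}\nu_\sigma(f,v)=\sum_{j=1}^r\sum_X\lambda_{C,j,\sigma_{-j}}\big(f-\psi(\sigma_j)X,\,X\big). \tag{19}$$

Let $D=2^{\lfloor r/2\rfloor}$. The coordinates of $y$ are the numbers $a_i(b)$, the numbers $w\nu_\sigma(f,v)/|\Sigma|$, and $D$ copies of each number $\lambda_{C,j,\tau}(f,X)/|\Sigma|$. The system $\mathbf Ay=z$ consists of (17)–(19), written in these coordinates, together with equations forcing the copies to be equal.

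There are $2^{O(r^2)}$ unknowns $\lambda$. Hence $N=2^{O(r^2)}$ and $M=2^{r^3+O(r^2)}$, and the coefficients have $O(r^2)$ bits. Since $r^3=n/(k+\iota)+O(n^{2/3})$, the size and construction time are as stated.

**The satisfiable case.** Let $(x,v)$ satisfy $\Phi$. Set $a_i(x\gamma_i)=1$ for all $i$, and $\nu_\sigma(H_\sigma x,v)=1$ for all $\sigma$. For each clause $C$ not satisfied by $v$, choose one block $j$ such that $x^{(j)}$ satisfies $C$, and set

$$\lambda_{C,j,\sigma_{-j}}\Big(\sum_{l\ne j}\psi(\sigma_l)x^{(l)},\ x^{(j)}\Big)=1\qquad\text{for all }\sigma_{-j}.$$

Set all other unknowns to zero. Equations (17)–(19) hold, and $y\ge0$. Moreover, $\|y\|_1\le L+w+Dm2^{-r}$ and $\|y\|_q\ge L^{1/q}$. Since $m=r^{O(1)}$, this proves (14).

**The unsatisfiable case.** Let $y$ be feasible, and put

$$Z=\|y\|_1,\qquad\beta=\mathbb E\|\mu_\sigma\|_1 .$$

By (17) and (18), the entries of each $\mu_\sigma$ sum to $1$. Thus

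$$\beta\ge1,\qquad Z\ge L+w\beta,\qquad\|\lambda\|_1/|\Sigma|\le Z/D, \tag{20}$$

and $\beta=1$ in case (a).

*Step 1. Every $x\in\mathbb F^{r^2\times k}$ satisfies*

$$\mathbb E|\mu_\sigma(H_\sigma x)|\le rZ/D. \tag{21}$$

Let $W_{C,\sigma}$ be the common value of the two sides of (19) at $f=H_\sigma x$. We claim that

$$|\mu_\sigma(H_\sigma x)|\le\sum_{C\text{ not satisfied by }x}|W_{C,\sigma}|.$$

In case (a) this holds because $\nu\ge0$ and, for each $v$, some clause is satisfied by neither $x$ nor $v$. In case (b) the sum is nonempty, and each $W_{C,\sigma}$ equals $\mu_\sigma(H_\sigma x)$.

Let $C$ be a clause not satisfied by $x$. An unknown $\lambda_{C,j,\tau}(f,X)$ occurs in $W_{C,\sigma}$ only if $\sigma_{-j}=\tau$ and

$$\psi(\sigma_j)(x^{(j)}-X)=f-\sum_{l\ne j}\psi(\sigma_l)x^{(l)}.$$

Here $X\ne x^{(j)}$, because $X$ satisfies $C$. By (16), the unknown occurs for at most $r$ values of $\sigma$. Therefore $\sum_\sigma|\mu_\sigma(H_\sigma x)|\le r\|\lambda\|_1$, and (20) gives (21).

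*Step 2. Let $S$ index the $r$ coordinates of largest modulus among all the $a_i(b)$. Then*

$$\|y_S\|_\infty\le\beta+o(1)Z,\qquad\|y_S\|_1\le(k-1)\beta+o(1)Z. \tag{22}$$

Put $S_i=\{b:(i,b)\in S\}$. For $b\in S_i$, let $P_\sigma(b)$ be the sum of $|a_i(b')|$ over all $b'\ne b$ with $H_\sigma b'=H_\sigma b$. Then $\mathbb EP_\sigma(b)\le r2^{-r}Z$, and

$$\sum_{b':\,H_\sigma b'=H_\sigma b}|a_i(b')|\le\Big|\sum_{b':\,H_\sigma b'=H_\sigma b}a_i(b')\Big|+2P_\sigma(b).$$

Let $T\subseteq S_i$. Apply this inequality to one $b\in T$ for each value in $H_\sigma T$, use (18), and average over $\sigma$. We obtain

$$\sum_{b\in T}|a_i(b)|\le\mathbb E\sum_{f:\,f\gamma_i\in H_\sigma T}|\mu_\sigma(f)|+2|T|\,r2^{-r}Z. \tag{23}$$

Taking $|T|=1$ gives the first bound in (22). Taking $T=S_i$ and summing over $i$ gives

$$\|y_S\|_1\le\mathbb E\sum_f|\mu_\sigma(f)|\cdot\#\{i:f\gamma_i\in H_\sigma S_i\}+2r^22^{-r}Z. \tag{24}$$

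Let $\mathcal X$ be the set of matrices $x$ such that $x\gamma_i\in S_i$ for at least $k$ indices $i$. This set does not depend on $\sigma$. Since any $k$ of the $\gamma_i$ form a basis, $|\mathcal X|\le r^k$.

Suppose that the count in (24) is at least $k$ for some $f$. Then $f\gamma_i=H_\sigma b_i$ with $b_i\in S_i$ for $k$ indices $i$. The matrix $x$ determined by $x\gamma_i=b_i$ for these indices lies in $\mathcal X$ and satisfies $H_\sigma x=f$. So the count is at most $k-1$ outside $H_\sigma\mathcal X$, and it is always at most $L$. By (21),

$$\|y_S\|_1\le(k-1)\beta+Lr^{k+1}Z/D+2r^22^{-r}Z.$$

This is the second bound in (22).

*Step 3. Every coordinate of $y$ outside $S$ has modulus $o(1)Z$.*

The remaining coordinates $a_i(b)$ have modulus at most $Z/r$. Each $\lambda$-coordinate occurs $D$ times, so its modulus is at most $Z/D$. In case (a) we have $0\le\nu\le1$, so a $\nu$-coordinate is at most $w/|\Sigma|\le Z/|\Sigma|$. In case (b), equation (19) gives $|\nu_\sigma(f,v)|\le\|\lambda\|_1$, so a $\nu$-coordinate has modulus at most $wZ/D$.

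*Step 4. Proof of (15).*

Apply the inequality $\|\cdot\|_q\le\|\cdot\|_1^{1/q}\|\cdot\|_\infty^{1/q'}$ on $S$ and on its complement. Steps 2 and 3, together with $\beta\le Z/w$, give

$$\|y\|_q\le(k-1)^{1/q}\beta+o(1)Z.$$

By (20),

$$g(y)\ge(1-o(1))(L+w\beta)-\alpha(k-1)^{1/q}\beta .$$

In case (a), $\beta=1$. In case (b), the coefficient of $\beta$ is positive for large $n$, and $\beta\ge1$. In both cases (15) follows. □

**Theorem 4.4.** *(i) Under SETH, $E_+(\rho)=k(\rho)+1$ for every $\rho>1$.*

*(ii) Under SETH, $\ell(\varepsilon)+1\le E(1+\varepsilon)\le k(1+\varepsilon)+1$ for $0<\varepsilon\le\alpha$. Consequently,*

$$E(1+\varepsilon)=\frac{1+O(\varepsilon)}{q^{q'}(q')^q}\Big(\frac\alpha\varepsilon\Big)^{q'}\qquad(\varepsilon\to0).$$

*(iii) Under ETH, both $E(1+\varepsilon)$ and $E_+(1+\varepsilon)$ are $\Theta(\varepsilon^{-q'})$. In particular, neither problem has an approximation scheme with running time $F(\varepsilon)(MNB)^{C}$, for any function $F$ and constant $C$.*

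*Proof.* The upper bounds follow from Theorem 4.2 and Lemma 3.1.

For the lower bounds, suppose that the parameters of Lemma 4.3 satisfy

$$L+w-\alpha(k-1)^{1/q}>\rho\,\big(L+w-\alpha L^{1/q}\big). \tag{25}$$

Suppose also that the corresponding problem has a $\rho$-approximation algorithm with running time $M^e(NB)^{O(1)}$, where $e\ge1$.

Given $\Phi$, construct the instance of Lemma 4.3 and test feasibility by Fact 2.3. If it is infeasible, $\Phi$ is unsatisfiable. Otherwise run the algorithm. By (14), (15) and (25), for large $n$ the values of $g$ at its output in the satisfiable and unsatisfiable cases are separated by a fixed interval. Evaluating $g$ to fixed accuracy takes time almost linear in the length of the output. Thus $d$-SAT is decided in time $2^{en/(k+\iota)+o(n)}$, and

$$e\ge(k+\iota)\,s_d\qquad\text{for every }d\ge3. \tag{26}$$

For (i), let $k=k(\rho)$. If $k=0$, use $E_+(\rho)\ge1$. Otherwise choose $L$ as in (13). Then (25) holds for a sufficiently small rational $w>0$. Case (a) and (26) give $E_+(\rho)\ge k+1$ under SETH.

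For (ii), let $\rho=1+\varepsilon$ and $k=\ell(\varepsilon)+1$, and let $L\ge k$ attain the maximum defining $\theta_{k-1}$. At $w=\alpha(k-1)^{1/q}$, the left side of (25) is $L$. The right side is

$$(1+\varepsilon)L(1-\alpha\theta_{k-1})\le(1-\varepsilon^2)L.$$

Hence (25) holds for a slightly larger rational $w$. Case (b) and (26) give $E(1+\varepsilon)\ge k$ under SETH. The asymptotic formula follows from Lemma 3.1.

For (iii), make the same choices and use (26) with $d=3$. □

## 5. Remarks

**Corollary 5.1.** *For the $L_{1-2}$ model, that is, $q=2$ and $\alpha=1$, the factor $1+1/\sqrt2$ is attained on every instance by $2M$ linear programs. Under SETH,*

$$E(1+\varepsilon)=\frac1{16\varepsilon^2}+O\Big(\frac1\varepsilon\Big).$$

*Proof.* Here $\mathcal U_1=\{\pm\mathbf e_j\}$, $\rho_1=\max_{L\ge2}(1+L^{-1/2})$ and $c_2=1/16$. Apply Theorems 4.2 and 4.4. □

The first thresholds for $L_{1-2}$ are as follows.

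| $k$ | maximizing $L$ | $\rho_k$ (rounded) | $E_+(\rho)$ for $\rho_k\le\rho<\rho_{k-1}$, under SETH |
|---|---|---|---|
| 1 | 2 | 1.707 | 2 |
| 2 | 5 | 1.297 | 3 |
| 3 | 8 | 1.212 | 4 |
| 4 | 12 | 1.172 | 5 |

**Remark 5.2.** A DCA step from a point $y^0\ne0$ minimizes $g_{J(y^0)}$ over the feasible set, and later steps do not increase $g$. For $k\ge1$, each $u\in\mathcal U_k$ equals $J(y^0)$ for a $k$-sparse vector $y^0$. Thus the DCA, restarted from $O(M^k)$ points chosen independently of the data, always comes within the factor $\rho_k$ of the global minimum.

The approximation preserves exact recovery under the usual hypothesis. Recall that $\mathbf A$ has the *null space property* of order $s$ if $\|v_S\|_1<\|v_{S^c}\|_1$ for all $v\in\ker\mathbf A\setminus\{0\}$ and all $|S|\le s$.

**Corollary 5.3.** *Let $k\ge1$ and $1\le s<M/2$, and let $\mathbf A$ have the null space property of order $s$. If $z=\mathbf A\hat y$ with $\hat y$ $s$-sparse, then the algorithm of Theorem 4.2(ii) for (4) returns $\hat y$.*

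*Proof.* Tran and Webster [18, Theorem 3.1(i)] proved that, under these hypotheses, $\hat y$ is the unique feasible minimizer of any nonnegative penalty with the following properties:

- it is invariant under permutations and sign changes;
- it is concave on the nonnegative orthant;
- it is strictly larger at $y=(y_1,\dots,y_{s+1},0,\dots,0)$ than at $y'=(y_1,\dots,y_s,0,\dots,0)$ whenever $y_1,\dots,y_{s+1}>0$.

The first two properties hold for $G_k$, which on the orthant is a minimum of linear functions. For the third, let $G_k(y)=g_u(y)$. If $\alpha u_{s+1}<1$, then $g_u(y)>g_u(y')\ge G_k(y')$. Otherwise $\alpha=1$ and $u=\mathbf e_{s+1}$, so $g_u(y)=\|y'\|_1>g_{\mathbf e_1}(y')\ge G_k(y')$. □

A similar enumeration finds sharp minimizers exactly, with no hypothesis on $\mathbf A$.

**Proposition 5.4.** *Let $\delta>0$. There is a set $\mathcal V$ of at most $(2M+1)^{(\alpha/\delta)^{q'}}$ vectors, independent of $\mathbf A$ and $z$, with the following property. Suppose that $\hat y\ne0$ is feasible for (4) and that $g(y)\ge g(\hat y)+\delta\|y-\hat y\|_1$ for all feasible $y$ near $\hat y$. Then $\hat y$ is the unique feasible minimizer of $g_u$ for some $u\in\mathcal V$.*

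*Proof.* Let $\mathcal V=\{u\in(\delta/\alpha)\mathbb Z^M:\|u\|_{q'}\le1\}$. For $u\in\mathcal V$, the integer vector $\alpha u/\delta$ has $L_1$ norm at most $(\alpha/\delta)^{q'}$. This gives the bound on $|\mathcal V|$.

Put $u^0=J(\hat y)$. The convex function $g_{u^0}$ has the same directional derivatives at $\hat y$ as $g$. Hence $g_{u^0}(y)-g_{u^0}(\hat y)\ge\delta\|y-\hat y\|_1$ for all feasible $y$. Rounding $u^0$ towards zero gives $u\in\mathcal V$ with $\alpha\|u-u^0\|_\infty<\delta$. Then $g_u(y)>g_u(\hat y)$ for every feasible $y\ne\hat y$. □

## 6. Conclusions

For $p=1$, the global minimum of the weighted $L_{p-q}$ model can be approximated within any fixed factor $\rho>1$ in polynomial time, for every matrix. The thresholds $\rho_k$ determine unconditionally how many convex functions are needed to approximate the penalty, up to a constant factor. Under SETH they also determine the optimal running-time exponent, exactly for the nonnegative model and to leading order for the model without sign constraints. The exact exponent of the latter model at each fixed $\rho$ remains open. The lower bounds concern worst-case matrices, and we make no claim for $p<1$.
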